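\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator*{\Argmin}{Arg\,min}
\DeclareMathOperator{\sgn}{sign}
\newcommand{\D}{\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\df}{\,\triangleq\,}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{U}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert#1\rvert}

\begin{document}
\title{\Large On the Exact Worst-Case Rate of Policy Iteration for
One-Dimensional Controlled Diffusions with Near-Monotone Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the worst-case asymptotic rate of policy iteration for the average
cost control of a nondegenerate diffusion on the line, with controlled drift and
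near-monotone running cost. Let $\kappa$ be the ratio at infinity of the largest to
the smallest running cost, both measured from the optimal value. If $\kappa<\infty$,
then from any stable control whose average cost is below the running cost at infinity
the algorithm converges to the optimum, with root-convergence factor at most
$(\kappa-1)\kappa^{-\kappa/(\kappa-1)}$. For every $\kappa\in(1,\infty)$ this factor
is attained by a uniformly stable model with smooth bounded data. If $\kappa=\infty$,
convergence to the optimum can be arbitrarily slow, or can fail.
\end{abstract}

\section{Introduction}

When the running cost is near-monotone, the average cost Hamilton--Jacobi--Bellman
(HJB) equation may have many solutions which are bounded below, and the general theory
does not say which of them the policy iteration algorithm (PIA) approaches.
Arapostathis \cite{Ari13} proposes a test for recognizing the optimal solution when the
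cost is bounded. He observes that the test does not give convergence of the PIA, and
therefore continues the algorithm through the countable ordinals. In his closing
remarks he suggests replacing boundedness of the running cost $c$ by
\begin{equation}\label{E-ratio}
\sup_{x,u,u'}\;\frac{c(x,u')}{c(x,u)}<\infty\,.
\end{equation}
We find how far these statements can be improved in dimension one. Under
\eqref{E-ratio} no transfinite steps are needed, and the convergence is geometric.
It need not be faster than geometric. The worst-case factor is an explicit function
of a ratio of the type \eqref{E-ratio}, and involves no other feature of the model.

The state is the real-valued process
\begin{equation}\label{E-sde}
\D X_t=b(X_t,U_t)\,\D t+\sigma(X_t)\,\D W_t\,,
\end{equation}
where $W$ is a Wiener process and $U$ is a non-anticipative control with values in a
compact metric space $\Act$. The assumptions of Section~\ref{S-data}, which are those
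of \cite{Ari13}, are in force throughout. Let $\varrho^*$ be the infimum over all
controls of $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb{E}[c(X_s,U_s)]\,\D s$.
We always suppose that $c\ge0$ is \emph{near-monotone}, that is,
\begin{equation*}
\varrho^*<M^*\df\liminf_{\abs{x}\to\infty}\;\min_{u\in\Act}\;c(x,u)\,.
\end{equation*}
With $a\df\sigma^2/2$, the HJB equation reads
\begin{equation}\label{E-HJB}
a(x)V''(x)+\min_{u\in\Act}\;\bigl[b(x,u)V'(x)+c(x,u)\bigr]=\varrho\,.
\end{equation}

\subsection{The algorithm}

A measurable map $v\colon\RR\to\Act$ is a \emph{stable} control if \eqref{E-sde} with
$U_t=v(X_t)$ is positive recurrent. We write $b_v(x)=b(x,v(x))$ and
$c_v(x)=c(x,v(x))$, and let $\beta(v)$ be the stationary mean of $c_v$.

\begin{alg}\label{PIA}
Start from a stable $v_0$ with $\beta(v_0)<M^*$. Given $v_k$, put
$\varrho_k=\beta(v_k)$, and let $V_k$ be the solution of
$aV_k''+b_{v_k}V_k'+c_{v_k}=\varrho_k$ which is bounded below and vanishes at $0$.
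Then choose a measurable $v_{k+1}$ with
\begin{equation*}
v_{k+1}(x)\in\Argmin_{u\in\Act}\;\bigl[b(x,u)V_k'(x)+c(x,u)\bigr]\,.
\end{equation*}
\end{alg}

Any infinite sequence so obtained is called a \emph{run}. Its errors are
$\eps_k\df\varrho_k-\varrho^*$, and $\limsup_k\eps_k^{1/k}$ is its
\emph{root-convergence factor} \cite{OR}.

\subsection{The worst-case rate}

Define
\begin{equation*}
\kappa\df\limsup_{\abs{x}\to\infty}\;
\frac{\max_u c(x,u)-\varrho^*}{\min_u c(x,u)-\varrho^*}\;\in[1,\infty]\,.
\end{equation*}
By near-monotonicity, $\kappa$ is finite if $c$ is bounded or satisfies
\eqref{E-ratio}. Let $\gamma(1)=0$ and
\begin{equation}\label{E-gamma}
\gamma(\kappa)\df\max_{t\ge0}\;\bigl(\E^{-t}-\E^{-\kappa t}\bigr)
=(\kappa-1)\,\kappa^{-\kappa/(\kappa-1)}\,,\qquad 1<\kappa<\infty\,.
\end{equation}
This function increases continuously from $0$ to $1$, and $\gamma(2)=1/4$.
Below, $V^*$ is the optimal solution of \eqref{E-HJB}; see Theorem~\ref{T-book}.

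\begin{thm}\label{T-upper}
Suppose $\kappa<\infty$. Then every run satisfies
\begin{equation}\label{E-upper}
\limsup_{k\to\infty}\;\eps_k^{1/k}\le\gamma(\kappa)\,,
\end{equation}
and $V_k'-(V^*)'=O(\eps_k)$ uniformly on each compact set.
\end{thm}

The main result is the matching lower bound.

\begin{thm}\label{T-lower}
For every $\kappa\in(1,\infty)$ there is a model with this value of $\kappa$, and an
initial control $v_0$, with the following properties.
\begin{itemize}
\item[(i)] $\sigma=\sqrt2$ and $\Act=[0,1]$. The functions $b$ and $c$ are affine in
$u$, and are bounded together with each of their derivatives. Also
$b(x,u)\sgn x\le-1$ for all $\abs{x}\ge1$ and all $u$.
\item[(ii)] For some $C>0$, every run from $v_0$ satisfies
\begin{equation*}
\eps_k\ge C^{-1}k^{-8\kappa}\,\gamma(\kappa)^k\qquad\text{for infinitely many }k\,.
\end{equation*}
In particular, equality holds in \eqref{E-upper}.
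\end{itemize}
There is a second model with the same $\kappa$ which satisfies (i), and an initial
control from which every run has $\eps_k\ge\E^{-C(k+1)}$ for all $k$ and some $C$.
\end{thm}

By (i), these models are geometrically ergodic uniformly in the control. Thus neither
blanket stability nor smoothness of the data improves \eqref{E-upper}, and neither does
any rule for breaking ties. The hypothesis $\kappa<\infty$ cannot be removed.

\begin{thm}\label{T-infty}
Among the models with $\sigma=\sqrt2$, bounded drift and $\kappa=\infty$:
\begin{itemize}
\item[(a)] There is one with a run for which $\eps_k=1/2$ for all $k$.
\item[(b)] For each sequence $\nu_k\to0$ there is one with an initial control from which
every run has $\eps_k\to0$ and $\eps_k\ge\nu_k$ for all large $k$.
\end{itemize}
\end{thm}

\begin{rem}
In \cite{Ari13}, a solution $(V,\varrho)$ of \eqref{E-HJB} with $\varrho<M^*$ and $V$
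bounded below is called \emph{compatible} if $\beta(v)=\varrho$ for some minimizing
selector $v$. Then $v_k\equiv v$ is a run, so Theorem~\ref{T-upper} shows that
compatible pairs on the line are optimal when $\kappa<\infty$. We do not use
\cite[Theorem~1.1]{Ari13}, which asserts their optimality for bounded costs in all
dimensions. Its proof appeals to Dini's theorem before the limit function is known to
be continuous.
\end{rem}

\subsection{Earlier work}

Convergence of the PIA to some solution of the optimality equation was proved by Meyn
\cite{Meyn} for Markov chains, and by Arapostathis \cite{Ari12} for diffusions.
Optimality of the limit is known under additional hypotheses. One is blanket
stability, used on the line by Anulova, Mai and Veretennikov \cite{AMV}. Another is that
$V_0$ grow no faster than $V^*$, which is hard to arrange in advance, as explained in
\cite[Section~1]{ABK}. Lemma~\ref{L-one} shows that in our setting $V_1$ always has this
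growth if $\kappa<\infty$. We know of no earlier rate for the PIA for diffusions with
near-monotone costs and no blanket stability. Rates for the relative value iteration,
a different algorithm, are given in \cite{AP}.

The PIA is a form of Newton's method \cite{PB}. It is superlinear for finite systems
\cite{BMZ} and for drift control in bounded domains (see \cite[Section~2.1]{HSSW}).
Upper bounds on a finite horizon are proved in \cite{KSS,Miao}. Lower bounds such as
Fearnley's \cite{Fearnley} count steps along a family of finite models, whereas
Theorem~\ref{T-lower} concerns the asymptotic rate in a single model.

Three ingredients of our proofs are borrowed. The rescaling which makes the iterates
monotone follows \cite{Meyn}. Lemma~\ref{L-compact} is the usual semismoothness
argument, as in \cite{BMZ}. The principle that a slow Newton step must be paid for by a
change of slope goes back to Radzik's analysis of scalar equations \cite{Radzik}; see
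also \cite{Madani}. We use it at each point of the state space, and determine the worst
way of sharing the available change of slope among the steps.

Section~\ref{S-not} collects the assumptions and some identities.
Theorems~\ref{T-upper}, \ref{T-lower} and~\ref{T-infty} are proved in
Sections~\ref{S-upper}, \ref{S-lower} and~\ref{S-infty}, respectively.
Section~\ref{S-concl} comments on their scope.

\section{Notation, Assumptions and some basic identities}\label{S-not}

The indicator function is $\Ind$, and $[F]_{-R}^R\df F(R)-F(-R)$. Integrals are with
respect to Lebesgue measure. Differential equations and inequalities concern locally
absolutely continuous functions, and hold a.e. Every statement about a right half-line
has a mirror image under $x\mapsto-x$, which we use without further comment.

\subsection{Assumptions on the data}\label{S-data}

The functions $b$, $\sigma$ and $c$ are continuous, and locally Lipschitz in $x$
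uniformly in $u$. Moreover $a>0$, and $\abs{b}+\abs{\sigma}\le C(1+\abs{x})$.
We need the following result from \cite[Sections~3.4 and~3.6]{book}, also quoted as
\cite[Theorem~3.1]{Ari13}.

\begin{thm}\label{T-book}
For $\varrho=\varrho^*$, equation \eqref{E-HJB} has exactly one $\mathcal{C}^2$
solution $V^*$ which is bounded below and vanishes at $0$. Every measurable minimizing
selector $v^*$ is stable, and $\beta(v^*)=\varrho^*\le\beta(v)$ for all stable $v$.
\end{thm}

\subsection{Markov controls}

Given $v$, let $w_v>0$ solve $aw_v'=b_vw_v$, and put $m_v=w_v/a$. Thus $1/w_v$ and $m_v$
are the scale and speed densities, and
\begin{equation}\label{E-div}
(w_v\psi)'=(a\psi'+b_v\psi)\,m_v\,.
\end{equation}
If $m_v$ is integrable, then $\int 1/w_v$ diverges at both ends, by the Cauchy--Schwarz
inequality and the divergence of $\int a^{-1/2}$. Hence $v$ is stable if and only if
$m_v$ is integrable. In that case we normalize $m_v$ to be the invariant density.
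If $\beta(v)<\infty$, set
\begin{equation}\label{E-p}
p_v(x)\df\frac{1}{w_v(x)}\int_x^\infty\bigl(c_v-\beta(v)\bigr)m_v
=-\frac{1}{w_v(x)}\int_{-\infty}^x\bigl(c_v-\beta(v)\bigr)m_v\,.
\end{equation}
Then $ap_v'+b_vp_v+c_v=\beta(v)$. If $\beta(v)<M^*$, then $p_v$ has the sign of $x$ for
large $\abs{x}$, so its primitive is bounded below. Adding a nonzero multiple of $1/w_v$
destroys this property, because $w_vp_v\to0$ at both ends. Therefore $V_k'=p_{v_k}$ and
$(V^*)'=p_{v^*}$.

We also record a consequence of \eqref{E-div}. If $\psi\ge0$, $f\ge0$ and
$a\psi'+b_v\psi\le-f$ on $[x,\infty)$, then
\begin{equation}\label{E-min}
\psi(x)\ge\frac{1}{w_v(x)}\int_x^\infty f\,m_v\,.
\end{equation}

\subsection{The error of a run}

Fix $v^*$ and a run. Objects attached to $v_k$ carry the index $k$, and those attached
to $v^*$ carry a star. Put $f_k=c_k-\varrho^*$, $f^*=c^*-\varrho^*$, $Q_k=w_kp_k$ and
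$Q^*=w^*p^*$. Suppressing the variable $x$, define
\begin{align*}
\ell_k(p)&\df(b_k-b^*)\,p+c_k-c^*\,,\\
h(p)&\df\min_{u\in\Act}\;\bigl[(b(x,u)-b^*)\,p+c(x,u)-c^*\bigr]\,.
\end{align*}
The function $h$ is concave, $h\le0$, and $h(p^*)=0$. We have $\ell_k\ge h$, and
$\ell_{k+1}$ is a supporting line of $h$ at $p_k$. Let
$D_k\df\ell_k(p_k)-h(p_k)\ge0$. Subtracting the equations for $p_k$ and $p^*$ gives
\begin{align}
\bigl(w_k(p_k-p^*)\bigr)'&=\bigl(\eps_k-\ell_k(p^*)\bigr)\,m_k\,,\label{E-id1}\\
\bigl(w^*(p_k-p^*)\bigr)'&=\bigl(\eps_k-\ell_k(p_k)\bigr)\,m^*\,.\label{E-id2}
\end{align}
Choose $R_0$ and $\delta>0$ such that $c\ge\varrho_0+\delta$ for $\abs{x}\ge R_0$.
On this set,
\begin{equation}\label{E-shift}
c-\varrho'\le\E^{(\varrho-\varrho')/\delta}\,(c-\varrho)\qquad
\text{whenever }\varrho'\le\varrho\le\varrho_0\,.
\end{equation}
Define $\alpha_k\df\E^{\eps_k/\delta}$ and $P_k\df\alpha_kp_k$.
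The next lemma allows $\kappa=\infty$.

\begin{lem}\label{L-basic}
Algorithm~\ref{PIA} is well defined, and every run has these properties.
\begin{itemize}
\item[(a)] $\varrho_{k+1}+\int D_k\,m_{k+1}\le\varrho_k$. On each compact set, $m_k$ is
bounded above and away from zero, uniformly in $k$.
\item[(b)] $0<p^*\le P_{k+1}\le P_k$ on $[R_0,\infty)$.
\item[(c)] $\eps_k=\int\ell_k(p^*)\,m_k$, and $w_k\abs{p_k-p^*}\le\eps_k$ on $\RR$.
\item[(d)] If $\limsup_{R\to\infty}\sup_{k\ge1}\,[w^*(p_k-p^*)]_{-R}^R\le0$, then
$\eps_k\to0$.
\end{itemize}
\end{lem}

\begin{IEEEproof}
(a) Suppose $v_k$ is stable and $\varrho_k\le\varrho_0$. We have
\begin{equation}\label{E-impr}
ap_k'+b_{k+1}p_k+c_{k+1}=\varrho_k-D_k\,.
\end{equation}
With any normalization of $w_{k+1}$, it follows for $R\ge R_0$ that
\begin{equation*}
\int_{-R}^R(c_{k+1}-\varrho_k+D_k)\,m_{k+1}=-[w_{k+1}p_k]_{-R}^R\le0\,.
\end{equation*}
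The integrand is at least $\delta m_{k+1}$ outside $[-R_0,R_0]$. So $v_{k+1}$ is stable,
and the stated inequality follows as $R\to\infty$. Since $c\ge0$, the mass of $m_k$ on
$[-R_0,R_0]$ lies between $\delta/(\varrho_0+\delta)$ and $1$. The bounds on $m_k$
follow, because $(\log w_k)'=b_k/a$ is locally bounded uniformly in $k$.

(b) By \eqref{E-impr} we may apply \eqref{E-min} with $v=v_{k+1}$, $\psi=p_k$ and
$f=c_{k+1}-\varrho_k$. Together with \eqref{E-shift} this gives $P_{k+1}\le P_k$.
Next fix $x\ge R_0$, and use $v^*$ to the left of $x$ and $v_k$ to the right. This
control is stable. Up to a common factor, its invariant density is $m^*/w^*(x)$ on the
left and $m_k/w_k(x)$ on the right. Its average cost is at least $\varrho^*$, so
\begin{equation*}
0\le\frac{1}{w^*(x)}\int_{-\infty}^xf^*m^*+\frac{1}{w_k(x)}\int_x^\infty f_km_k
\le-p^*(x)+P_k(x)\,.
\end{equation*}
Positivity of $p^*$ is clear from \eqref{E-p}.

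(c) By (b) and \eqref{E-p}, $w_k(p_k-p^*)\to0$ at both ends. Since $\ell_k(p^*)\ge0$,
integration of \eqref{E-id1} over $\RR$ gives the identity. Integration over
$(-\infty,x]$ expresses $w_k(p_k-p^*)(x)$ as a difference of two numbers in
$[0,\eps_k]$.

(d) Since $\ell_k(p_k)\le D_k$, \eqref{E-id2} and (a) give
\begin{equation*}
\eps_k\int_{-R}^Rm^*\le[w^*(p_k-p^*)]_{-R}^R+C_R\,(\varrho_k-\varrho_{k+1})\,.
\end{equation*}
Let $k\to\infty$, and then $R\to\infty$.
\end{IEEEproof}

\section{Proof of the upper bound}\label{S-upper}

In this section $\kappa<\infty$. We first show that one step produces the optimal order
of growth, whatever the initial control.

\begin{lem}\label{L-one}
There is a constant $B$ such that $P_k\le Bp^*$ on $[R_0,\infty)$ for all $k\ge1$.
Moreover $\eps_k\to0$, and
\begin{equation*}
\omega(R)\df\sup_{k\ge1}\;\bigl(\abs{Q_k(R)}+\abs{Q_k(-R)}\bigr)
\xrightarrow[R\to\infty]{}0\,.
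\end{equation*}
\end{lem}

\begin{IEEEproof}
Choose $\Lambda\ge1$ with $c(x,u)-\varrho^*\le\Lambda\,(c(x,u')-\varrho^*)$ for all
$\abs{x}\ge R_0$ and $u,u'\in\Act$. Let $\psi=\min\{p_0,p^*\}$ on $[R_0,\infty)$.
Almost everywhere on $\{\psi=p_0\}$, \eqref{E-impr} and \eqref{E-shift} give
$a\psi'+b_1\psi\le-f_1/\alpha_0$. On $\{\psi=p^*\}$ put $t=p^*/p_0\in(0,1]$.
As $\ell_1(p_0)\le0$, we have there
\begin{equation*}
a\psi'+b_1\psi=-f^*+t\,(b_1-b^*)\,p_0\le-(1-t)f^*-tf_1\le-f_1/\Lambda\,.
\end{equation*}
By \eqref{E-min}, $p_1\le\max\{\alpha_0,\Lambda\}\,p^*$. The first assertion now follows
from Lemma~\ref{L-basic}(b). The second follows from Lemma~\ref{L-basic}(d), since
$Q^*\to0$ at both ends. Finally, with $\vartheta=(\alpha_0\Lambda B)^{-1}$ and $k\ge1$,
\begin{equation*}
-\frac{Q_k'}{Q_k}=\frac{c_k-\varrho_k}{ap_k}\ge\vartheta\,\frac{f^*}{ap^*}
=-\vartheta\,\frac{(Q^*)'}{Q^*}\qquad\text{on }[R_0,\infty)\,.
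\end{equation*}
The numbers $Q_k(R_0)$ are bounded, so $Q_k(R)\le C\,Q^*(R)^\vartheta$.
\end{IEEEproof}

A bounded interval contributes only a superlinear term to the error.

\begin{lem}\label{L-compact}
For each fixed $R$, we have $\int_{-R}^R\ell_{k+1}(p^*)\,m_{k+1}\le o(1)\,\eps_k$ as
$k\to\infty$.
\end{lem}

\begin{IEEEproof}
Let $h'_\pm$ be the one-sided derivatives of $h$ in $p$, and put
\begin{equation*}
\Omega(x,t)=\max\bigl\{h'_+(p^*)-h'_+(p^*+t),\;h'_-(p^*-t)-h'_-(p^*)\bigr\}\,.
\end{equation*}
This function is bounded for $\abs{x}\le R$. For each $x$ it tends to $0$ as
$t\downarrow0$, because $h'_+$ is right continuous and $h'_-$ is left continuous.
By concavity, a supporting line $\ell$ of $h$ at a point within distance $t$ of $p^*$
satisfies $\ell(p^*)\le t\,\Omega(x,t)$. By Lemma~\ref{L-basic}(a) and (c), this applies
to $\ell_{k+1}$ on $[-R,R]$ with $t=C_R\eps_k$. Since $\eps_k\to0$, dominated
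convergence completes the proof.
\end{IEEEproof}

The constant \eqref{E-gamma} comes from the following lemma, which does not refer to the
control problem. The set $S$ is needed only in Section~\ref{S-lower}.

\begin{lem}\label{L-budget}
Let $K>0$, let $S\subset[0,\infty)$ be measurable, and let $\lambda(L)$ be the measure
of $S\cap[0,L]$. Let $r_k\ge0$ be measurable functions with
$\sum_{k\ge1}r_k\le K\,\Ind_S$, and let $\delta_k\ge0$ be constants. Suppose that the
functions $F_k$ on $[0,\infty)$ vanish at infinity, that $F_0(s)\le\delta_0\E^{-s}$, and
that
\begin{equation*}
-F_k'\le r_k\,(F_{k-1}-F_k)+\delta_k\E^{-s}\,,\qquad k\ge1\,.
\end{equation*}
Then $F_k(0)\le\sum_{j=0}^k\delta_j\Gamma_{k-j}$, where $\Gamma_0=1$ and
\begin{equation}\label{E-Gamma}
\Gamma_n\df\int_0^\infty\E^{-L}\bigl(1-\E^{-K\lambda(L)/n}\bigr)^n\,\D L
\;\le\;n\,\gamma(K+1)^{n-1}\,,\qquad n\ge1\,.
\end{equation}
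\end{lem}

\begin{IEEEproof}
Put $\phi(s)=\E^{-s}$, and define the positive linear operators
\begin{equation*}
T_kF(s)=\int_s^\infty r_k(t)\exp\Bigl(-\int_s^tr_k\Bigr)F(t)\,\D t\,.
\end{equation*}
Integration of the hypothesis gives $F_k\le T_kF_{k-1}+\delta_k\phi$. Hence
$F_k\le\sum_{j=0}^k\delta_j\,T_k\cdots T_{j+1}\phi$. Now
\begin{equation*}
\phi=\int_0^\infty\E^{-L}\,\Ind_{[0,L]}\,\D L\,,\qquad
T_i\Ind_{[0,L]}\le\Bigl(1-\exp\Bigl(-\int_0^Lr_i\Bigr)\Bigr)\Ind_{[0,L]}\,.
\end{equation*}
The numbers $\int_0^Lr_i$ have sum at most $K\lambda(L)$, and $\log(1-\E^{-t})$ is
increasing and concave. So a product of $n$ of the factors above, with distinct indices,
is at most $(1-\E^{-K\lambda(L)/n})^n$. This proves the bound on $F_k(0)$. Using
$\lambda(L)\le L$ and substituting $L=nt$, we obtain
$\Gamma_n\le n\int_0^\infty(\E^{-t}-\E^{-(K+1)t})^n\,\D t\le n\,\gamma(K+1)^{n-1}$.
\end{IEEEproof}

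We apply this to the relative errors $z_k\df P_k/p^*-1\ge0$ in the tail.

\begin{lem}\label{L-tail}
Fix $K>\kappa-1$, and define $\Gamma_n$ with $S=[0,\infty)$. There is a constant $C_0$
such that for all sufficiently large $R$ and all $k\ge0$,
\begin{equation*}
z_{k+1}(R)\le B\,\Gamma_k+C_0\sum_{j=1}^k\eps_j\,\Gamma_{k-j}\,.
\end{equation*}
\end{lem}

\begin{IEEEproof}
Take $R\ge R_0$ so large that $c(x,u)-c^*(x)\le Kf^*(x)$ for all $x\ge R$ and all $u$.
We work on $[R,\infty)$. Since $h(p^*)=0$, every $u$ satisfies
$b(x,u)-b^*\ge-Kf^*/p^*$. Thus $A(p)\df-h'_+(p)$ is nondecreasing, and
\begin{equation*}
0\le A(p)\le Kf^*/p^*\qquad\text{for }p\ge p^*\,.
\end{equation*}
By Lemma~\ref{L-basic}(b), the functions
\begin{equation*}
r_k\df\frac{p^*}{f^*}\,\bigl(A(P_{k-1})-A(P_k)\bigr)\,,\qquad k\ge1\,,
\end{equation*}
are nonnegative and have sum at most $K$. We claim that
\begin{equation}\label{E-claim}
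\ell_k(P_k)\le\bigl[r_k\,(z_{k-1}-z_k)+\alpha_{k-1}-1\bigr]f^*\,.
\end{equation}
Write $\ell_k(P_k)=h(p_{k-1})+(b_k-b^*)(P_k-p_{k-1})$.
Suppose first that $P_k\ge p_{k-1}$. From $\ell_k(p_{k-1})\le0$ we get
$(b_k-b^*)\,p_{k-1}\le f^*$, and so
\begin{equation*}
\ell_k(P_k)\le(P_k/p_{k-1}-1)f^*\le(\alpha_{k-1}-1)f^*\,.
\end{equation*}
Suppose next that $P_k<p_{k-1}$. Concavity gives
$h(p_{k-1})\le-A(P_k)(p_{k-1}-P_k)$ and $b^*-b_k\le A(p_{k-1})\le A(P_{k-1})$. Hence
\begin{equation*}
\ell_k(P_k)\le\bigl(A(P_{k-1})-A(P_k)\bigr)(P_{k-1}-P_k)=r_k\,(z_{k-1}-z_k)f^*\,.
\end{equation*}
This proves \eqref{E-claim}.

Since $aP_k'+b_kP_k=-\alpha_k(c_k-\varrho_k)\ge-\alpha_kf_k$, subtracting the equation
for $p^*$ yields
\begin{equation*}
-(Q^*z_k)'\le\bigl[\ell_k(P_k)+(\alpha_k-1)f_k\bigr]m^*
\le\bigl[r_k\,(z_{k-1}-z_k)+C_0\eps_{k-1}\bigr]f^*m^*\,,
\end{equation*}
where $C_0=(1+\Lambda)\alpha_0/\delta$. Now $f^*m^*=-(Q^*)'$, and
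$s=\log\bigl(Q^*(R)/Q^*(x)\bigr)$ is a locally bi-Lipschitz map of $[R,\infty)$ onto
$[0,\infty)$. In this variable, $F_k=\E^{-s}z_k$ satisfies
\begin{equation*}
-F_k'\le r_k\,(F_{k-1}-F_k)+C_0\eps_{k-1}\E^{-s}\,,
\end{equation*}
and $0\le F_k\le B\E^{-s}$ for $k\ge1$. Apply Lemma~\ref{L-budget} to $F_1,F_2,\dotsc$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-upper}]
Fix $K>\kappa-1$ and $\Bar\gamma\in(\gamma(K+1),1)$, and let
\begin{equation*}
N_k=\max\bigl\{1,\;\eps_j\Bar\gamma^{-j}:0\le j\le k\bigr\}\,.
\end{equation*}
By \eqref{E-Gamma}, $\sum_n\Gamma_n\Bar\gamma^{-n}<\infty$. So Lemma~\ref{L-tail} gives
$z_{k+1}(\pm R)\le C\Bar\gamma^kN_k$ for large $R$, with $C$ independent of $R$ and $k$.
Integrating \eqref{E-id1}, we obtain
\begin{equation*}
\int_R^\infty\ell_k(p^*)\,m_k=w_k(p_k-p^*)(R)+\eps_k\int_R^\infty m_k
\le Q_k(R)\,\bigl(z_k(R)+\eps_k/\delta\bigr)\,.
\end{equation*}
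Use this with $k+1$ in place of $k$ on both tails. Together with
Lemma~\ref{L-basic}(c), Lemma~\ref{L-compact} and
$\eps_{k+1}\le\eps_k\le\Bar\gamma^kN_k$, it gives
\begin{equation*}
\eps_{k+1}\le\bigl(o(1)+C'\omega(R)\bigr)\,\Bar\gamma^kN_k\qquad\text{as }k\to\infty\,,
\end{equation*}
with $C'$ independent of $R$. Fix $R$ such that $C'\omega(R)<\Bar\gamma$. Then
$N_{k+1}=N_k$ for all large $k$, so $\eps_k=O(\Bar\gamma^k)$. Letting
$\Bar\gamma\downarrow\gamma(K+1)$ and then $K\downarrow\kappa-1$ proves \eqref{E-upper}.
The assertion about $V_k'$ follows from Lemma~\ref{L-basic}(a) and (c).
\end{IEEEproof}

\section{Proof of the lower bound}\label{S-lower}

To come close to equality in Lemma~\ref{L-budget}, each step should use all the change
of slope on an interval of its own, and pass its error to the next interval towards the
origin. We build long chains of such intervals. The difficulty is that the error
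$\eps_k$ in the average cost is felt everywhere, and could interrupt the transmission
along distant chains. We control it by leaving gaps between the chains.

\subsection{A family of models}\label{S-family}

Fix a smooth, odd, nondecreasing function $\varphi$ with $\varphi=1$ on $[1,\infty)$,
and put $\Bar\varrho=\max\varphi'$. Let $g$ and $q$ be locally Lipschitz functions on
$[0,\infty)$, with $g$ bounded, $0\le g\le q$, $q>0$, and $g=0$ on $[0,1]$. Take
$\sigma=\sqrt2$, $\Act=[0,1]$, and
\begin{equation}\label{E-model}
\begin{split}
b(x,u)&=-\varphi(x)\bigl(1+g(\abs{x})\,u\bigr)\,,\\
c(x,u)&=\Bar\varrho+\varphi(x)^2-\varphi'(x)+q(\abs{x})\,u\,.
\end{split}
\end{equation}
The controller can thus buy an additional inward drift $g$ at the price $q$.

Every $v$ is stable, with $w_v=m_v=O(\E^{-\abs{x}})$. Since
$\varphi'+b_v\varphi+c_v=\Bar\varrho+v\,(q-g)$, \eqref{E-div} shows that
$\beta(v)\ge\Bar\varrho$, with equality for $v=0$. As $M^*=\Bar\varrho+1$, the cost is
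near-monotone. Theorem~\ref{T-book} then gives $\varrho^*=\Bar\varrho$ and
$p^*=\varphi$, and we may take $v^*=0$. Define
\begin{equation*}
\Theta(x)\df\E^{-x}\Bigl(\frac{q(x)}{g(x)}-1\Bigr)\in[0,\infty]\,,\qquad
E_k(x)\df\E^{-x}\bigl(p_k(x)-1\bigr)\,.
\end{equation*}
For $x\ge1$ the improvement step minimizes $u\,(q-gp_k)$. Therefore
\begin{equation}\label{E-rule}
v_{k+1}=1\ \text{ on }\{E_k>\Theta\}\,,\qquad v_{k+1}=0\ \text{ on }\{E_k<\Theta\}\,.
\end{equation}
We consider only initial controls which vanish where $g(\abs{x})=0$. All subsequent
controls then do so as well. With the convention $0\cdot\infty=0$, let
\begin{equation*}
G_k(x)\df\int_x^\infty(v_kg\,\Theta)(y)\exp\Bigl(-\int_x^yv_kg\Bigr)\D y\,,
\qquad x\ge0\,.
\end{equation*}
Then $-G_k'=v_kg\,(\Theta-G_k)$. This gives the \emph{averaging property}: for $x<y$,
the number $G_k(x)$ is a weighted average of $G_k(y)$ and of the values of $\Theta$ on
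$[x,y]\cap\{v_k>0\}$, in which $G_k(y)$ has weight $\exp(-\int_x^yv_kg)$.
Integration of \eqref{E-id1} over $[x,\infty)$ gives
\begin{equation}\label{E-EG}
G_k(x)-\eps_k\E^{-x}\le E_k(x)\le G_k(x)\,,\qquad x\ge1\,.
\end{equation}

Let $E_k^-$ and $G_k^-$ be the mirror images of $E_k$ and $G_k$ for the left half-line.
Let $w$ be the multiple of $w^*$ which equals $\E^{-\abs{x}}$ for $\abs{x}\ge1$. On
$[-1,1]$ we have $\E^{-1}\le w\le\E^{-\abs{x}}$ and $(w(p_k-\varphi))'=\eps_kw$. So
$E_k(1)+E_k^-(1)=\eps_k\int_{-1}^1w$, and \eqref{E-EG} shows that $G_k(1)+G_k^-(1)$ lies
between $2\eps_k/\E$ and $2\eps_k$. Hence
\begin{equation}\label{E-eG}
\min\{G_k(1),G_k^-(1)\}\le\eps_k\le3\max\{G_k(1),G_k^-(1)\}\,.
\end{equation}
These computations need only $\beta(v_k)<\infty$. In particular, \eqref{E-eG} can be
used to check that $\eps_0<1$, that is, $\beta(v_0)<M^*$. Our initial controls are even,
and every estimate of $G_k$ below holds for $G_k^-$ with the same proof.

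\subsection{The construction}

Fix $\kappa\in(1,\infty)$. Write $K=\kappa-1$, $\gamma=\gamma(\kappa)$ and
$\tau=K^{-1}\log\kappa$, so that
\begin{equation*}
\E^{-K\tau}=1/\kappa\,,\qquad\gamma=\E^{-\tau}(1-1/\kappa)\,.
\end{equation*}
Take $q\equiv K$. The cost ratio of \eqref{E-model} is then $\kappa$, and it remains to
choose $g$.

\emph{Positions.}
Let $y_1$ be large, depending only on $\kappa$. Given $y_i$, choose an integer $n_i$ with
$1\le n_i\le\E^{y_i/8}$, and put $x_i=y_i+n_i\tau$ and $y_{i+1}=2x_i$. Let
\begin{equation*}
S=[y_1-1,y_1]\cup\bigcup_{i\ge1}\,[y_i,x_i]\,,
\end{equation*}
and define $\lambda$ and $\Gamma_n$ as in Lemma~\ref{L-budget}. Set $e_0=3\E^{-y_1}$, and
$e_n=3\Gamma_n\gamma^{-n}$ for $n\ge1$. These numbers are positive.

\begin{lem}\label{L-sum}
We have $\sum_{n\ge0}e_n\le C/y_1$, where $C$ depends only on $\kappa$.
\end{lem}

\begin{IEEEproof}
For $y_i\le L\le y_{i+1}$ we have $L-\lambda(L)\ge y_i/2$, and also $\log L\le y_i/6$
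because $y_1$ is large. The same holds with $i=1$ on $[y_1-1,y_1]$. Thus
$\E^{-L}\le L^{-3}\E^{-\lambda(L)}$ for $L\ge y_1-1$, while $\lambda(L)=0$ for smaller
$L$. For $\lambda\ge0$, the quantity $\gamma^{-n}\E^{-\lambda}(1-\E^{-K\lambda/n})^n$ is
at most $1$, by \eqref{E-gamma}. It is at most $2^{-n}$ when $n\ge2K\lambda/\gamma$.
Therefore
\begin{equation*}
\sum_{n\ge1}\Gamma_n\gamma^{-n}\le\int_{y_1-1}^\infty(1+2KL/\gamma)\,L^{-3}\,\D L\,,
\end{equation*}
and the lemma follows.
\end{IEEEproof}

\emph{Amplitudes.}
For $j\ge0$ put $\eta_j=\tau/(j+2)^2$ and
\begin{equation*}
\pi_j\df\frac{\E^{-2K\eta_j}}{1-1/\kappa}
\biggl(1-\exp\Bigl(-\frac{K(\tau-2\eta_j)}{1+\gamma^j}\Bigr)\biggr)\in(0,1)\,.
\end{equation*}
Since $1-\pi_j=O(\eta_j+\gamma^j)$, the product $\Pi=\prod_j\pi_j$ is positive. It
depends only on $\kappa$. Define
\begin{equation}\label{E-t}
t_0=1\,,\qquad t_{j+1}=\pi_jt_j-2\kappa\gamma^{-1}\E^{\tau}e_j\,.
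\end{equation}
By Lemma~\ref{L-sum} we can fix $y_1$ so large that $\Pi/2\le t_j\le1$ for all $j$, and
$e_0<1$.

\emph{The drift.}
For $0\le j<n_i$ let $J_{ij}=[x_i-(j+1)\tau,\,x_i-j\tau]$. Its \emph{core} is obtained by
removing a piece of length $\eta_j$ from each end. Let $\chi_{ij}$ be a smooth function
with values in $[0,1]$, supported in the interior of $J_{ij}$ and equal to $1$ on the
core, whose $m$th derivative is bounded by $C_m\eta_j^{-m}$. Put
\begin{equation*}
\theta(x)=\sum_{i,j}\chi_{ij}(x)\,t_j\gamma^j\,\E^{x-(x_i-j\tau)}\,.
\end{equation*}
Let $g$ be a smooth function which vanishes on $[0,y_1-1]$, increases to $K$ on
$[y_1-1,y_1]$, and equals $K/(1+\theta)$ on $[y_1,\infty)$. Since
$\sup_j\gamma^j\eta_j^{-m}<\infty$ for each $m$, property (i) of Theorem~\ref{T-lower}
holds. Observe that $\{0<\Theta<\infty\}\subset S$, and that $\theta\le\gamma^j$ on
$J_{ij}$. On the core of $J_{ij}$, the function $\Theta$ has the constant value
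\begin{equation*}
\Theta_{ij}\df t_j\gamma^j\,\E^{-(x_i-j\tau)}\,.
\end{equation*}
Finally, let $v_0(x)=1$ if $\abs{x}$ lies in the core of some $J_{i0}$, and $v_0(x)=0$
otherwise.

\subsection{Analysis of the runs}

\begin{lem}\label{L-feed}
We have $\beta(v_0)<M^*$, and every run from $v_0$ satisfies $\eps_k\le e_k\gamma^k$ for
all $k\ge0$.
\end{lem}

\begin{IEEEproof}
On $\{v_0>0\}$ we have $\Theta(x)\le\E^{-x}\le\E^{-y_1}$. So \eqref{E-eG} gives
$\eps_0\le e_0<1$. By \eqref{E-rule} and \eqref{E-EG},
\begin{equation}\label{E-on}
\Theta\le G_{j-1}\quad\text{on }\{v_j>0\}\,,\qquad j\ge1\,.
\end{equation}
It follows by induction that $0\le G_j(x)\le\E^{-x}$, and that each $G_j$ is
$K$-Lipschitz. Let $F_k=\sup_{j\ge k}G_j$. By \eqref{E-on}, for $j\ge k\ge1$ the function
$G=G_j$ satisfies
\begin{equation*}
-G'\le K\,\Ind\{\Theta\le F_{k-1}\}\,(\Theta-G)^+\,.
\end{equation*}
This inequality is preserved by finite maxima. Passing to the limit in its integrated
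form, we see that it holds for $G=F_k$. Hence
\begin{equation*}
-F_k'\le r_k\,(F_{k-1}-F_k)\,,\qquad r_k\df K\,\Ind\{F_k<\Theta\le F_{k-1}\}\,.
\end{equation*}
The functions $F_k$ are nonnegative and decrease with $k$, so $\sum_kr_k\le K\,\Ind_S$.
Lemma~\ref{L-budget} gives $G_k(1)=G_k(0)\le F_k(0)\le\Gamma_k$, and \eqref{E-eG}
completes the proof.
\end{IEEEproof}

\begin{lem}\label{L-pulse}
In every run from $v_0$, we have $v_k=1$ on the core of $J_{ik}$ whenever $k<n_i$.
\end{lem}

\begin{IEEEproof}
This holds for $k=0$. Suppose it holds for $k$, and let $x'$ be the left endpoint of the
core of $J_{ik}$. On this core $g\ge K/(1+\gamma^k)$, so the averaging property gives
\begin{equation}\label{E-out}
G_k(x')\ge\E^{2K\eta_k}\,\pi_k\,(1-1/\kappa)\,\Theta_{ik}\,.
\end{equation}
Suppose $k+1<n_i$, and let $x''$ be the right endpoint of the core of $J_{i,k+1}$.
Put $\xi=\E^{-(x_i-(k+1)\tau)}$. Since $x'-x''\le2\eta_k$, $g\le K$ and $\Theta\ge0$,
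\begin{equation*}
G_k(x'')\ge\pi_k\,(1-1/\kappa)\,\Theta_{ik}=\pi_kt_k\,\gamma^{k+1}\xi\,.
\end{equation*}
On the core of $J_{i,k+1}$, the function $\Theta$ equals the smaller constant
$t_{k+1}\gamma^{k+1}\xi$. Whatever the values of $v_k$ there, the averaging property and
\eqref{E-t} show that on this core
\begin{equation*}
G_k-\Theta\ge\E^{-K\tau}(\pi_kt_k-t_{k+1})\,\gamma^{k+1}\xi=2\E^{\tau}e_k\gamma^k\xi\,.
\end{equation*}
On the same set $\eps_k\E^{-x}\le\E^{\tau}e_k\gamma^k\xi$, by Lemma~\ref{L-feed}. Thus
$E_k>\Theta$ there by \eqref{E-EG}, and $v_{k+1}=1$ by \eqref{E-rule}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{T-lower}]
Take $k=n_i-1$, so that $J_{ik}=[y_i,y_i+\tau]$. By Lemma~\ref{L-pulse}, \eqref{E-out}
holds. The averaging property gives $G_k(1)\ge\E^{-K(y_i+\tau)}G_k(x')$. Since
$\pi_k\ge\Pi$ and $t_k\ge\Pi/2$, it follows from \eqref{E-eG} that
\begin{equation}\label{E-final}
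\eps_{n_i-1}\ge C^{-1}\,\E^{-\kappa y_i}\,\gamma^{n_i-1}\qquad\text{for all }i\,,
\end{equation}
where $C$ depends only on $\kappa$.

For the first model choose $n_i=\lfloor\E^{y_i/8}\rfloor$. Then
$\E^{-\kappa y_i}\ge(n_i+1)^{-8\kappa}$, and \eqref{E-final} gives (ii).

For the second choose $n_i=\lfloor y_i\rfloor$. Then $y_{i+1}\le2(1+\tau)y_i$. If
$n_i\le k<n_{i+1}$, then $y_{i+1}$ and $n_{i+1}$ are $O(k)$, and
$\eps_k\ge\eps_{n_{i+1}-1}\ge\E^{-C'k}$ by \eqref{E-final}. If $k<n_1$, then
$\eps_k\ge\eps_{n_1-1}>0$.
\end{IEEEproof}

\section{A Remark on Unbounded Cost Ratios}\label{S-infty}

We use \eqref{E-model} again. Now $g$ is a fixed smooth function with values in $[0,1]$,
equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and $v_0=\Ind\{\abs{x}\ge2\}$. Then
$w_0=O(\E^{-2\abs{x}})$. In both examples $q$ is unbounded and $O(\E^x)$, so that
$\kappa=\infty$ and $\beta(v_0)<\infty$.

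\begin{IEEEproof}[Proof of Theorem~\ref{T-infty}]
(a) With $w$ as in Section~\ref{S-family}, let
\begin{equation*}
p(x)=\varphi(x)+\frac{1}{2w(x)}\int_0^xw\,,\qquad q(x)=p\bigl(\max\{x,1\}\bigr)\ge1\,.
\end{equation*}
Then $p$ is odd, $p=O(\E^{\abs{x}})$, and
\begin{equation*}
p'+b(x,u)\,p+c(x,u)=\Bar\varrho+\tfrac12
+u\,\bigl(q(\abs{x})-g(\abs{x})\abs{p(x)}\bigr)\,.
\end{equation*}
The coefficient of $u$ is nonnegative, and vanishes for $\abs{x}\ge2$. So $v_0$ is a
minimizing selector. Since $w_0p\to0$ at both ends, \eqref{E-div} gives
$\beta(v_0)=\Bar\varrho+\frac12$ and $p_0=p$. Thus $v_k\equiv v_0$ is a run.

(b) Put $\zeta_i=10^{-i}$. Choose $L_1>2$ and $L_{i+1}>3L_i$, so large that
$\nu_k\le\zeta_{i+1}/2$ for $k>\sqrt{L_i}$, and that
\begin{equation}\label{E-L}
\frac{\zeta_i}{L_i}\Bigl(1-(3L_i+1)\E^{-\sqrt{L_i}}\Bigr)>\E^{-L_i}\,.
\end{equation}
Let $\Tilde\Theta$ be the continuous function which equals $\zeta_1$ on $[0,L_1]$, equals
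$\zeta_ix/L_i$ on $[L_i,3L_i]$, and is affine on $[3L_i,L_{i+1}]$. Take
$q=1+\E^x\Tilde\Theta$, which is unbounded by \eqref{E-L}. Then $\Theta\ge\Tilde\Theta$,
with equality on $[2,\infty)$. By \eqref{E-eG}, $\eps_0\le9\zeta_1<1$. For $R\ge2$ we
have $E_k(R)\le\sup_{x\ge R}\Theta(x)$, and this bound tends to $0$. Hence $\eps_k\to0$
in every run, by Lemma~\ref{L-basic}(d).

Fix $i$, write $L=L_i$, and suppose that $v_k=1$ on $[L,y]$, where $y\le3L$. For
$L\le x\le y-\sqrt L$,
\begin{equation*}
G_k(x)\ge\int_x^y\E^{-(t-x)}\Theta(t)\,\D t
=\frac{\zeta_i}{L}\bigl(x+1-(y+1)\E^{-(y-x)}\bigr)>\Theta(x)+\E^{-L}\,,
\end{equation*}
by \eqref{E-L}. So $v_{k+1}=1$ on $[L,y-\sqrt L]$, by \eqref{E-EG} and \eqref{E-rule}.
Starting from $y=3L$, we find that $v_k=1$ on $[L,2L]$ for all $k\le\sqrt L$. For these
$k$ we have $G_k(L)\ge\zeta_i/2$. Since $\Theta\ge\zeta_i$ on $[1,L]$, the averaging
property gives $G_k(1)\ge\zeta_i/2$, and therefore $\eps_k\ge\zeta_i/2$. Consequently
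$\eps_k\ge\zeta_{i+1}/2\ge\nu_k$ whenever $\sqrt{L_i}<k\le\sqrt{L_{i+1}}$.
\end{IEEEproof}

\section{Concluding Remarks}\label{S-concl}

On the line, the ratio which enters \cite{Ari13} as a technical condition determines the
worst-case speed of the PIA. By Lemma~\ref{L-compact}, the loss of superlinear
convergence is caused entirely by the tails. If $c$ does not depend on $u$ for large
$\abs{x}$, as in the introductory example of \cite{Ari13}, then $\ell_{k+1}(p^*)$
vanishes outside a fixed interval, and $\eps_{k+1}\le o(1)\,\eps_k$.

The lower bound carries over to $\RR^d$. Append to the model of Theorem~\ref{T-lower} an
independent uncontrolled ergodic diffusion in $\RR^{d-1}$. Add to $c$ a bounded
nonnegative function of the new coordinates which exceeds $\Bar\varrho+1$ outside a ball
and has stationary mean less than $1-\eps_0$. The cost remains near-monotone, and runs
whose controls depend only on the first coordinate have the same errors as before. So the
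PIA can fail to be superlinear in every dimension.

The upper bound is proved only in dimension one, since it uses the ordering of the
derivatives $P_k$. We have also not determined the largest possible value of
$\liminf_k\eps_k^{1/k}$ for a given $\kappa\in(1,\infty)$. Theorems~\ref{T-upper}
and~\ref{T-lower} place it in $(0,\gamma(\kappa)]$.

\begin{thebibliography}{99}

\bibitem{Ari13}
A.~Arapostathis, ``On the non-uniqueness of solutions to the average cost HJB for
controlled diffusions with near-monotone costs,'' arXiv:1309.6307, 2013.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt, \emph{Iterative Solution of Nonlinear Equations in
Several Variables}. Academic Press, 1970.

\bibitem{Meyn}
S.~P. Meyn, ``The policy iteration algorithm for average reward Markov decision processes
with general state space,'' \emph{IEEE Trans. Automat. Control}, vol.~42,
pp.~1663--1680, 1997.

\bibitem{Ari12}
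A.~Arapostathis, ``On the policy iteration algorithm for nondegenerate controlled
diffusions under the ergodic criterion,'' in \emph{Optimization, Control, and
Applications of Stochastic Systems}. Birkh\"auser, 2012, pp.~1--12.

\bibitem{AMV}
S.~Anulova, H.~Mai, and A.~Veretennikov, ``Yet again on iteration improvement for
averaged expected cost control for 1D ergodic diffusions,'' arXiv:1812.10665, 2018.

\bibitem{ABK}
A.~Arapostathis, V.~S. Borkar, and K.~S. Kumar, ``Convergence of the relative value
iteration for the ergodic control problem of nondegenerate diffusions under
near-monotone costs,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~1--31, 2014.

\bibitem{AP}
S.~R. Anugu and G.~Pang, ``Exponential rate of convergence of relative value iteration
algorithms for ergodic controls of diffusions,'' arXiv:2606.31431, 2026.

\bibitem{PB}
M.~L. Puterman and S.~L. Brumelle, ``On the convergence of policy iteration in stationary
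dynamic programming,'' \emph{Math. Oper. Res.}, vol.~4, pp.~60--69, 1979.

\bibitem{BMZ}
O.~Bokanowski, S.~Maroso, and H.~Zidani, ``Some convergence results for Howard's
algorithm,'' \emph{SIAM J. Numer. Anal.}, vol.~47, pp.~3001--3026, 2009.

\bibitem{HSSW}
T.~Hall, I.~Smears, E.~S\"uli, and H.~Wells, ``The effect of quadrature on the
convergence of policy iteration for Hamilton--Jacobi--Bellman equations,''
arXiv:2606.24806, 2026.

\bibitem{KSS}
B.~Kerimkulov, D.~\v{S}i\v{s}ka, and \L.~Szpruch, ``Exponential convergence and stability
of Howard's policy improvement algorithm for controlled diffusions,'' \emph{SIAM J.
Control Optim.}, vol.~58, pp.~1314--1340, 2020.

\bibitem{Miao}
L.~Miao, ``Global Sobolev convergence of Howard iteration for finite-horizon controlled
diffusions,'' arXiv:2609.15607, 2026.

\bibitem{Fearnley}
J.~Fearnley, ``Exponential lower bounds for policy iteration,'' in \emph{Proc. ICALP},
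2010, arXiv:1003.3418.

\bibitem{Radzik}
T.~Radzik, ``Newton's method for fractional combinatorial optimization,'' in
\emph{Proc. 33rd IEEE Symp. Foundations of Computer Science}, 1992, pp.~659--669.

\bibitem{Madani}
O.~Madani, ``On policy iteration as a Newton's method and polynomial policy iteration
algorithms,'' in \emph{Proc. AAAI}, 2002.

\bibitem{book}
A.~Arapostathis, V.~S. Borkar, and M.~K. Ghosh, \emph{Ergodic Control of Diffusion
Processes}. Cambridge University Press, 2011.

\end{thebibliography}

\end{document}
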